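# Gaussianization by Slice Matching Converges to an Invertible Transport Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Gaussianization builds a normalizing flow one layer at a time. Each layer draws a random orthonormal basis and moves the corresponding marginals of the data towards the normal distribution. The existing convergence theory describes the distribution of the output. For general input it does not say whether the network itself converges as its depth grows, or whether a limit would still be invertible. We answer both questions for the slice-matching scheme, the version with decreasing step sizes. For every input distribution of finite relative entropy, in every dimension, and for step sizes $n^{-\zeta}$ with $3/4<\zeta\le1$, the composition of the layers converges almost surely, at a polynomial rate in the accumulated step size. The limit transports the input exactly to the standard Gaussian and is injective outside a null set. No smoothness of the input and no bounds on its density are assumed.

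**Keywords:** normalizing flows, Gaussianization, sliced optimal transport, random rotations, infinite-depth limit

## 1 Introduction

A normalizing flow describes a distribution $\mu_0$ on $\mathbb R^d$ by an invertible map that sends it to the standard Gaussian $\gamma$. The map encodes data, and its inverse generates new samples. One of the oldest ways to construct such a map needs no back-propagation, only the solution of one-dimensional transport problems along random directions. It appears as Gaussianization [3, 9] and as iterative distribution transfer [14], and it underlies sliced normalizing flows [6].

We study the form of this method known as slice matching [10, 16]. Let $\mu_n$ be the distribution after $n$ layers. For a unit vector $\theta$, let $G_{n,\theta}$ be the distribution function of $\theta\cdot x$ under $\mu_n$, let $G$ be the standard normal distribution function, and put
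$$u_{n,\theta}(z):=G^{-1}(G_{n,\theta}(z))-z .$$
The next layer draws an independent, uniformly random orthonormal basis $\theta_1,\dots,\theta_d$ and takes a step of size $h_n$:
$$v_n(x):=\sum_{i=1}^d u_{n,\theta_i}(\theta_i\cdot x)\,\theta_i,\qquad \Phi_{n+1}:=(\mathrm{id}+h_nv_n)\circ\Phi_n,\qquad \mu_{n+1}:=(\Phi_{n+1})_\#\mu_0, \tag{1}$$
with $\Phi_0=\mathrm{id}$. Each $\Phi_n$ is defined and injective on a set of full $\mu_0$-measure.

Most of the theory concerns the distributions $\mu_n$. Their weak convergence for unit steps is treated in [1, 3, 14]. Li and Moosmüller [10] interpret (1) as stochastic gradient descent and prove convergence under compactness and critical-point assumptions. Draxler et al. [7] and Thurin, Boyer and Nadjahi [16] obtain rates for Gaussian input, where every layer is affine. For the continuous-time limit of (1), the sliced-Wasserstein flow, Cozzi and Santambrogio [4] show that the squared sliced distance to $\gamma$ is $O(1/t)$ for every input of finite entropy and finite second moment.

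The object used in practice, however, is the map $\Phi_n$. Convergence of $\mu_n$ says little about it, since points can circulate indefinitely while their distribution stays Gaussian. Cozzi and Santambrogio [4, Question 2] assume that a limiting map exists and show that it cannot always be the optimal transport map. We know of no proof of its existence for general input, in discrete or continuous time. Invertibility is a further issue, because limits of invertible maps can be far from injective [2]. A method could reach the Gaussian by stirring the data to ever finer scales, and its limiting code would then lose information. We show that the limit of (1) exists and that no such loss occurs.

### 1.1 Notation

We identify measures with their densities and write $\mu(f)=\int f\,d\mu$. The law of $\theta\cdot x$ under $\mu$ is $\mu^\theta$, the standard Gaussian on $\mathbb R$ is $\gamma_1$, and $\mathbb E_\theta$ is the average over the unit sphere. The ball of radius $R$ about the origin is $B_R$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Two Sobolev exponents are used throughout:
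$$s:=\tfrac{d-1}2,\qquad p:=s+\tfrac34 .$$
The space $H^p(\mathbb R^d)$ is an algebra and embeds in $C^{1/4}$.

Layer $n$ has *time* $t_n:=h_0+\dots+h_{n-1}$. We regard every quantity indexed by $n$ also as a function of $t$, constant on $[t_n,t_{n+1})$. Subscripts $t$, $k$ and $T$ always denote times. The letter $T$ is reserved for large powers of two, and $[T,2T]$ is called a *block*. For an integer $k$ we put $U_k:=[k,k+1]$. A *trajectory* is a path $t\mapsto\Phi_t(x)$. We write $Y_t$ for the trajectory of a point $Y_0\sim\mu_0$ independent of the bases.

Constants $C,c>0$ may depend on $d$, $\mu_0$ and the step sizes. Once a radius $R$ is fixed, $C$ may also depend on $R$, but $c$ never does.

### 1.2 Main results

We assume that $d\ge2$ and that
$$\mathrm{KL}(\mu_0\|\gamma)<\infty,\qquad 0<h_n\le1,\qquad t_n\to\infty,\qquad h_n=O(t_n^{-\lambda})\ \text{ for some }\lambda>3. \tag{2}$$
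The conditions on the deterministic steps $h_n$ hold for $h_n=(n+1)^{-\zeta}$ with $3/4<\zeta\le1$. Our first result is that the network has an infinite-depth limit.

**Theorem 1.** *Assume (2). There is $c>0$ such that, for almost every realization of the bases, $\Phi_n$ converges in $L^2(\mu_0)$ to a map $\Phi_\infty$ with $(\Phi_\infty)_\#\mu_0=\gamma$, and*
$$|\Phi_n(x)-\Phi_\infty(x)|=O(t_n^{-c})\qquad\text{for }\mu_0\text{-almost every }x .$$

The second result is that the limit can be inverted.

**Theorem 2.** *Assume (2). For almost every realization of the bases there is a Borel map $\Psi$ such that $\Psi\circ\Phi_\infty=\mathrm{id}$ holds $\mu_0$-almost everywhere. In particular, $\Psi_\#\gamma=\mu_0$.*

**Remark 1.**

1. By Lusin's theorem, $\Psi$ agrees with a continuous map $\Psi_\eta$ outside a set of Gaussian measure $\eta$. Hence $\Psi_\eta(\Phi_n(x))\to x$ outside a set of $\mu_0$-measure $\eta$. One continuous decoder therefore serves all large depths.
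2. The standard dissipation estimates do not give Theorem 1. Entropy bounds the distance drifted during a block by $O(\sqrt T)$. Descent of the sliced distance improves this to $o(1)$, which need not be summable over blocks.
3. Our proof uses a cancellation. The mean velocity is a gradient, so it cannot act in one direction for long without deforming the density, and such a deformation is visible in the marginals. At scale $r$, averaging over directions damps the strain by a factor $r^s$, while projection hides a density perturbation by the same factor. The product of strain and perturbation is therefore controlled by the entropy dissipation at every scale.
4. We do not treat constant steps, and we do not claim that $\mathrm{KL}(\mu_n\|\gamma)\to0$.

### 1.3 Organization

Section 2 collects facts about ridge functions and oscillating integrals. Theorem 1 is proved in Section 3.1, in four steps, and Theorem 2 in Section 3.2. The supporting lemmas are proved in Section 3.3. Section 4 describes the remaining questions.

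## 2 Materials and Methods

### 2.1 Ridge functions and Sobolev norms

We need the classical mapping properties of the Radon transform [12] in the following form.

**Lemma 1.** *Let $R\ge1$.*

*(a) Every $f\in C_c^\infty(B_R)$ has a representation $f(x)=\mathbb E_\theta f_\theta(\theta\cdot x)$ with $\mathbb E_\theta\|f_\theta\|_{H^a}^2\le C\|f\|_{H^{a+s}}^2$ for $a\ge0$, and $|f_\theta(z)|\le C\|f\|_{L^1}$ for $|z|\ge R+1$.*

*(b) If $g(x)=\mathbb E_\theta g_\theta(\theta\cdot x)$, then $\|g\|^2_{H^{s+1}(B_R)}\le CR^C\,\mathbb E_\theta\|g_\theta\|^2_{H^1(-R,R)}$.*

*Proof.* Fourier inversion in polar coordinates gives the representation, with $\hat f_\theta(\omega)=c_d|\omega|^{d-1}\hat f(\omega\theta)$. The first bound is Plancherel's identity. The second holds because the kernel of the multiplier $|\omega|^{d-1}$ is bounded on $|z|\ge1$.

For (b), we have $\int fg=\mathbb E_\theta\int f^\theta g_\theta$ for $f\in C_c^\infty(B_R)$, and
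$$\mathbb E_\theta\|f^\theta\|_{H^{-1}}^2=C\int|\hat f|^2\langle\xi\rangle^{-2}|\xi|^{1-d}\,d\xi\le CR^C\|f\|^2_{H^{-s-1}} .$$
On $|\xi|\le1$ we used $|\hat f(\xi)|\le CR^C\|f\|_{H^{-s-1}}$. ∎

### 2.2 A norm for oscillating integrands

For a function $X$ from an interval $I$ to a normed space, and a bounded function $q$ from $I$ to a Hilbert space, define
$$\|X\|_V:=\sup_I|X|+\sup_{a_0<\dots<a_m}\Big(\sum_i|X_{a_{i+1}}-X_{a_i}|^2\Big)^{1/2},\qquad \|q\|_{*,I}:=\sup_{\|X\|_V\le1}\Big|\int_I\langle X_t,q_t\rangle\,dt\Big| .$$
This is a version of the $U^2$–$V^2$ duality in [8]. The norm $\|q\|_{*,I}$ can be small even when $\int_I|q|$ is large.

**Lemma 2.** *(a) We have $\|q\|_{*,I}\le\int_I|q|$. For non-overlapping subintervals $I_l$, we have $\sum_l\|q\|_{*,I_l}^2\le C\|q\|_{*,I}^2$.*

*(b) For operator-valued $L$ and $a\in I$, the function $t\mapsto\int_a^tLq$ has $V$-norm at most $C\|L\|_V\|q\|_{*,I}$.*

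*(c) Suppose that a finite-dimensional path satisfies $x_t=x_a+\sum_i\int_a^tL_i(x)q^i+\xi_t$, where the sum is finite and the operators $L_i(x)$ are uniformly bounded and uniformly Lipschitz on $|x-x_a|\le1$. If $\delta:=\sum_i\|q^i\|_{*,I}+\mathrm{Var}(\xi)$ is small enough, then $\|x-x_a\|_V\le C\delta$ and*
$$x_t-x_a=\sum_iL_i(x_a)\int_a^tq^i+\xi_t+O(\delta^2).$$

*Proof.* The first bound is immediate. If $\|X^l\|_V\le1$ on $I_l$, then $\sum_lc_lX^l\mathbf 1_{I_l}$ has $V$-norm at most $C\|c\|_{\ell^2}$, because in any partition at most two increments have exactly one endpoint in a given $I_l$. Duality proves (a).

On every subinterval $I'$ we have $|\int_{I'}Lq|\le\|L\|_V\|q\|_{*,I'}$, so (b) follows from (a).

For (c), stop $x$ when it leaves the unit ball about $x_a$. It has bounded variation, and (b) gives $\|x-x_a\|_V\le C(1+\|x-x_a\|_V)\delta$. Hence $\|x-x_a\|_V\le C\delta$ and no exit occurs. Finally, apply (b) to $L_i(x)-L_i(x_a)$. ∎

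## 3 Results

We only consider times so large that $h_n\le\frac12$. Since $u'_{n,\theta}\ge-1$, a layer shrinks distances by at most the factor $1-h_n$. Any two trajectories therefore satisfy
$$|Y_t-Y'_t|\ge e^{-3}|Y_k-Y'_k|\qquad\text{for }t\in U_k. \tag{3}$$

### 3.1 Proof of Theorem 1

We first extract the available dissipation and replace the velocity by a Lipschitz field. We then bound the effect of its coarse and fine scales separately.

**Step 1: Dissipation.** Let $\bar v_n(x):=d\,\mathbb E_\theta[u_{n,\theta}(\theta\cdot x)\theta]$ be the mean of $v_n$ over the new basis. Define
$$\nu_n:=\|\bar v_n\|_{L^2(\mu_n)},\qquad F_n:=d\,\mathbb E_\theta W_2^2(\mu_n^\theta,\gamma_1),\qquad \mathcal W_n:=W_1(\mu_n,\gamma),$$
$$S_n^\theta:=\mathrm{KL}(\mu_n^\theta\|\gamma_1)+\int_{\{u'_{n,\theta}\ge1\}}\min(u'_{n,\theta},1/h_n)\,d\mu_n^\theta,\qquad S_n:=\mathbb E_\theta S_n^\theta ,$$
and put $\kappa_T:=\mathbb E\int_{T/2}^{4T}S_t\,dt$.

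**Lemma 3.** *(a) We have $\sum_T\kappa_T<\infty$, $\ \mathbb E\int_{T-1}^\infty\nu_t^2\,dt\le C\kappa_T/T$, and $\mathbb EF_t\le C/t$.*

*(b) Almost surely $F_n\to0$. For some $c_0>0$, the event $\Omega_T$ that $\mathcal W_n\le t_n^{-c_0}$ whenever $t_n\ge T/2$ has probability at least $1-CT^{-1/2}$.*

*(c) The oscillation of $Y_t-\int_0^t\bar v(Y)$ on $U_k$ has expectation at most $Ck^{-2}$.*

We call a layer *regular* if $\mathcal W_n\le t_n^{-c_0}$.

**Step 2: Truncation.** The next lemma concerns a single layer, whose index we omit. Write $\sigma:=\mu-\gamma$ and $C_R:=Ce^{CR^2}$. Let $\mathcal A_rf(z)$ be the average of $f$ over $[z-r,z+r]$, with $\mathcal A_0f=f$.

**Lemma 4.** *Let $R\ge1$ and suppose that $C_R\sqrt{\mathcal W}\le1$. There are $1$-Lipschitz functions $g_\theta$, determined by $\mu$, such that the gradient field $b(x):=d\,\mathbb E_\theta[g_\theta(\theta\cdot x)\theta]$ satisfies*
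$$\int_{B_{R+2}}|\bar v-b|\,(dx+d\mu)\le C_R\sqrt{\mathcal W}\,S, \tag{4}$$
$$\mathbb E_\theta\int_{-R}^R\min\big(1,h\,\mathcal A_r|u_\theta'-g_\theta'|\big)\,d\mu^\theta\le C_R\,hS\qquad(0\le r\le1), \tag{5}$$
$$\|b\|_{H^{s+1}(B_{R+2})}\le C_R\sqrt S,\qquad \|b\|_{H^{-p}(B_{R+2})}\le C_R(\nu+S). \tag{6}$$
*For functions $f$ and vector fields $\psi$ supported in $B_{R+2}$,*
$$|\sigma(f)|\le C_R\sqrt S\,\big(\|f\|_{H^s}+\sqrt h\,\|f\|_{H^p}\big), \tag{7}$$
$$|\gamma(\psi\cdot b)-\mu(\psi\cdot\bar v)|\le C_R\,\mathcal W^{c}(\nu+S)\|\psi\|_{H^p}. \tag{8}$$

Fix $R$. The lemma applies to all sufficiently late regular layers. At the other layers we set $g_\theta=0$. The field $w_n(x):=\sum_ig_{\theta_i}(\theta_i\cdot x)\theta_i$ is $1$-Lipschitz and has conditional mean $b_n$, so $b_n$ is $1$-Lipschitz too. We call $U_k$ *admissible* if all layers meeting it are regular and $|Y|\le R$ on it.

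**Step 3: Coarse scales.** The time integral of $b$ is small in a weak norm.

**Lemma 5.** *There is $c_1\in(0,1)$ such that every deterministic interval $I\subset[T,2T]$ satisfies*
$$\mathbb E\Big[\mathbf 1_{\Omega_T}\Big\|\int_Ib_t\,dt\Big\|_{H^{-2d-4}(B_{R+1})}\Big]\le CT^{-c_1}.$$

**Step 4: Fine scales.** Let $N:=d+4$. Fix a radial $K\in C_c^\infty(B_{1/2})$ with $\hat K(\xi)=1+O(|\xi|^{2N})$, and put $K_r:=r^{-d}K(\cdot/r)$ and $r_j:=2^{-10-j}$. Decompose $b$ into
$$b^0:=K_{r_0}*b,\qquad b^j:=(K_{r_j}-K_{r_{j-1}})*b\ \ (j\geq1),\qquad b^{>j}:=b-K_{r_j}*b .$$
Seen from $Y_t$ at scale $r_j$, the fields become
$$q^j_t(z):=r_j^{-1}b^j_t(Y_t+r_jz),\qquad a^j_t(z):=r_j^{-1}\big(b_t(Y_t+r_jz)-b_t(Y_t)\big).$$
We regard $q^j_t$ as an element of $\mathcal H:=H^{2d+4}(B_4;\mathbb R^d)\subset C^{d+3}$. The first lemma of this step says that nearby trajectories follow the mean field, at every scale.

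**Lemma 6.** *For $j\ge0$ there are random variables $e_{j,k}\in[0,1]$, vanishing unless $U_k$ is admissible, with*
$$\mathbb Ee_{j,k}\le C\,\mathbb E\int_{k-1}^{k+1}S_t\,dt+Ck^{-1-c},$$
*and with the following property. Suppose that $U_k$ is admissible and $e_{j,k}<1$. Let $Y'$ be any trajectory such that $Z:=(Y'-Y)/r_j$ satisfies $|Z_k|\le256$. Then $|Z-\tilde Z|\le e_{j,k}$ on $U_k$, where $\tilde Z$ solves $\partial_t\tilde Z=a^j_t(\tilde Z)$ with $\tilde Z_k=Z_k$.*

In the block $[T,2T]$, let $J$ be the largest index with $r_J\ge T^{-3/2}$. The next lemma is our main estimate.

**Lemma 7.** *One can assign a cost $\omega(U_k)\ge0$, depending only on $Y_0$ and the bases, to each admissible unit interval, so that the following hold.*

*(a) The total cost $\omega_T$ in $[T,2T]$ satisfies $\mathbb E\omega_T\le C(\kappa_T\log T+\sqrt{\kappa_T}+T^{-c})$.*

*(b) There is $\varepsilon_0>0$ such that, if $I\subset[T,2T]$ is a union of consecutive admissible unit intervals of total cost at most $\varepsilon^2$, with $0<\varepsilon\le\varepsilon_0$, then*
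$$\sum_{j=0}^J\|q^j\|_{*,I}\le C\varepsilon .$$

We use the lemma together with a greedy partition. A run of unit intervals with total cost $\omega$ splits into at most $1+\omega/\varepsilon^2$ *windows* of cost at most $\varepsilon^2$, separated by at most $\omega/\varepsilon^2$ *exceptional* unit intervals.

To complete the proof, cut the block into $P$ equal pieces, where $P\asymp T^{c_1/2}$ is a power of two. Let $\Delta_T$ be the largest oscillation of $Y$ on a piece. By Lemma 3 and the Cauchy–Schwarz inequality,
$$\mathbb E\Delta_T\le CP^{-1/2},\qquad \mathbb E\int_T^{2T}(\nu+S)\le C .$$
Suppose that $\Omega_T$ holds and that $|Y|\le R$ on $[T,t)$, where $T<t\le2T$. Let $t'<t$ be the last preceding endpoint of a piece. By Lemma 3(c) and (4), the displacement $Y_t-Y_T$ differs from $\int_T^{t'}b(Y)$ by at most $\Delta_T$ plus a random variable, not depending on $t$, of expectation $O(T^{-c})$.

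Take $r=r_{j_0}$ with $j_0<J$. We have $b^j(Y)=r_jq^j(0)$ and $|b^{>j}|\le Cr_j$. Using Lemma 7 with $\varepsilon=\varepsilon_0$ on windows, and the pointwise bound on exceptional intervals, we obtain
$$\Big|\int_T^{t'}b^{>j_0}(Y)\Big|\le Cr(1+\omega_T)+CTr_J .$$
For the remaining part of $b$, freeze $Y$ at the start of each piece. By (6),
$$\Big|\int_T^{t'}(K_r*b)(Y)\Big|\le Cr^{-C_d}\Big(\sum_{\text{pieces }I}\Big\|\int_Ib\Big\|_{H^{-2d-4}(B_{R+1})}+\Delta_T\int_T^{2T}(\nu+S)\Big),$$
where $C_d$ depends only on $d$. By Lemma 5 and Markov's inequality, the bracket is at most $T^{-c_1/8}$ with probability $1-O(T^{-c})$. Also $\mathbb E\omega_T\le C\log T$. Choose $r$ comparable to a sufficiently small negative power of $T$. Then, with probability at least $1-CT^{-c}$,
$$|Y_t-Y_T|\le T^{-c}\quad\text{for all }t\in[T,2T]\text{ such that }|Y|\le R\text{ on }[T,t). \tag{9}$$

The triangle inequality for $W_2$, averaged over $\theta$, gives
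$$\big|\mu_n(|x|^2)^{1/2}-\sqrt d\,\big|\le\sqrt{F_n}. \tag{10}$$
Thus $\mathbb P(|Y_{T_0}|>R-1)\to0$ as $R\to\infty$, uniformly in large dyadic $T_0$. If $|Y_{T_0}|\le R-1$ and (9) holds for all $T\ge T_0$, then $Y$ stays in $B_R$ and converges at the rate $O(t^{-c})$. Letting $T_0\to\infty$ and then $R\to\infty$ shows that this convergence holds almost surely. The limit has conditional law $\gamma$ given the bases, because $\mathcal W_n\to0$. Finally, convergence almost everywhere and convergence of the norms in (10) imply convergence in $L^2(\mu_0)$. ∎

### 3.2 Proof of Theorem 2

As in the work of Crippa and De Lellis [5], we follow the logarithm of the distance between two trajectories. We show that it cannot fall as fast as Theorem 1 would require if they had the same limit.

Almost every trajectory is bounded and all late layers are regular. We may therefore fix an integer $R$ and work on the event that all late unit intervals are admissible. By Lemma 7(a) and the Cauchy–Schwarz inequality, $\sum_T\mathbb E\omega_T/\log T<\infty$. Kronecker's lemma gives
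$$\sum_{T\le t}\omega_T=o(\log t)\quad\text{almost surely.} \tag{11}$$

**Step 1: Scales below $r_J$.** Let $m_t$ be the supremum of the averages of $|\nabla b_t^{>J}|$ over balls about $Y_t$ of radius at most one. We claim that
$$\int^\infty m_t\,dt<\infty\quad\text{almost surely.} \tag{12}$$

Let $\ell_t$ be the logarithm of the Lebesgue density of $\mu_t$ at $Y_t$. The maximal theorem and (6) give
$$\mathbb E\int_T^{2T}m_t\,\mathbf 1\{|Y_t|\le R,\ \ell_t\le\tfrac14\log t\}\,dt\le CT^{1/8}r_J^s\,\mathbb E\int_T^{2T}\sqrt{S_t}\,dt\le CT^{-1/8}, \tag{13}$$
since $s\ge\frac12$. It remains to show that $\ell_t\le\frac14\log t$ eventually.

By the change of variables formula,
$$\ell_{n+1}-\ell_n=-\sum_i\log(1+h_nu'_{\theta_i})\le-h_n\operatorname{div}w_n(Y_n)+dh_n^2+2\sum_i\min(1,h_n|u'_{\theta_i}-g'_{\theta_i}|),$$
where the derivatives are evaluated at $\theta_i\cdot Y_n$. The last two terms are almost surely summable, by (2) and (5). Replacing $w_n$ by $b_n$ changes the partial sums by an $L^2$-bounded martingale.

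Now $\operatorname{div}b(Y)=\sum_{j\le J}\operatorname{div}q^j(0)+O(m)$, and $|\operatorname{div}b|\le d$. By Lemma 7, the integral of $\operatorname{div}b(Y)$ over any initial part of a block is at most $C\varepsilon+C\omega_T/\varepsilon^2+C\int m$ in absolute value, where $m$ is integrated over that part. Fix a small $\varepsilon$ and use (11) and (13). There is then a finite random $C'$ such that, for every large dyadic $T_0$,
$$\ell_t\le\ell_{T_0}+\tfrac1{16}\log t+C'$$
up to and including the first time $t\ge T_0$ at which $\ell_t>\frac14\log t$.

Since relative entropy does not increase, $\mathbb E(\ell_t)_+\le\mathrm{KL}(\mu_0\|\gamma)+1$. Almost surely, therefore, $\ell_{T_0}\le\frac18\log T_0$ for infinitely many $T_0$. For a sufficiently large such $T_0$, the threshold $\frac14\log t$ is never exceeded. This proves (12).

**Step 2: Two trajectories.** Conditionally on the bases and on $Y_\infty$, draw an independent copy $Y'_0$ of $Y_0$. It suffices to prove that $Y_0=Y_0'$ almost surely. Indeed, the conditional law of $Y_0$ is then a point mass, whose location defines $\Psi$.

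Jointly with the bases, $Y_0'$ has the same law as $Y_0$. Hence Theorem 1, (11) and (12) hold for both trajectories, and we take $R$ large enough for both. Primes mark the quantities belonging to $Y'$. Put $D:=Y'-Y$.

For a large integer $J^*$, give each unit interval the cost
$$\omega^*(U_k):=\omega(U_k)+\omega'(U_k)+\int_{U_k}(m+m')+\sum_{j\le J^*}e_{j,k}.$$
Consider a window for this cost. Suppose that $1\le|D|/r_j\le2$ at an integer time in the window, for some $j\le J^*$. From that time on, let $Z:=D/r_j$, and let $\tilde Z$ be the concatenation of the paths of Lemma 6. Its jumps have total size at most $\varepsilon^2$. While $|\tilde Z|\le3$, on $U_k$ we have
$$\partial_t\tilde Z=\sum_{i\le\min(j,J)}2^{j-i}\big(q^i(2^{i-j}\tilde Z)-q^i(0)\big)+\sum_{j<i\le J}2^{j-i}\big(q'^{\,i}(0)-q^i(0)\big)+O(m+m'+e_{j,k}).$$
To obtain this, we replaced $\tilde Z$ by $Z$ in the Lipschitz field $b^{>\min(j,J)}$. We also used the standard maximal-function inequality $|b^{>J}(Y')-b^{>J}(Y)|\le C|D|(m+m')$. Lemma 7 for both trajectories and Lemma 2(c) show that $Z$ moves by at most $C\varepsilon$ during the rest of the window.

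Let $L_t$ be the logarithm of $|D_t|$ after clipping it to $[r_{J^*},e^{-3}r_0]$. Across a window, $L$ falls by at most $C\varepsilon$. This includes the case where $|D|$ starts above $2r_0$: by (3), it is still above $e^{-3}r_0$ at the first integer time at which it is at most $2r_0$. Across an exceptional interval, $L$ falls by at most $3$. Summing over blocks gives
$$L_{T_0}-L_{T_1}\le C\varepsilon\log T_1+C\varepsilon^{-2}\sum_{T_0\le k<T_1}\omega^*(U_k). \tag{14}$$

**Step 3: Conclusion.** By Lemma 6 and Fatou's lemma, the expectation of
$$\liminf_{J^*\to\infty}\frac1{J^*}\sum_{j\le J^*}\sum_{k\ge T_0}e_{j,k}$$
tends to zero as $T_0\to\infty$. The quantity is monotone in $T_0$, so it tends to zero almost surely. Fix a large $T_0$ for which it is less than $\varepsilon^3$, and let $J^*\to\infty$ along a sequence realizing the limit inferior.

Suppose that $Y_0\ne Y'_0$. Then $D_{T_0}\ne0$, since $\Phi_{T_0}$ is injective on a set of full measure. On the other hand, $Y_\infty=Y'_\infty$, so Theorem 1 gives $|D_{T_1}|\le r_{J^*}$ for a dyadic $T_1$ with $\log T_1\le J^*/c+O(1)$. Combining (11), (12) and (14) yields
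$$J^*\log2-O(1)\le C\varepsilon J^*+o(J^*).$$
This is impossible for small $\varepsilon$. Hence $Y_0=Y_0'$ almost surely. ∎

### 3.3 Proofs of technical lemmas

#### 3.3.1 Proof of Lemma 3: Dissipation

Let $\pi$ be the product of the marginals of $\mu$ in the new basis. Then
$$\mathrm{KL}(\mu\|\gamma)=\mathrm{KL}(\mu\|\pi)+\sum_i\mathrm{KL}(\mu^{\theta_i}\|\gamma_1),$$
and a coordinatewise map does not increase the first term. For the marginals we keep the remainder in McCann's displacement convexity inequality [11]. Changing variables with step $h$ and with step $1$ gives
$$\mathrm{KL}\big((\mathrm{id}+hu)_\#\mu^\theta\|\gamma_1\big)=(1-h)\mathrm{KL}(\mu^\theta\|\gamma_1)-\int\Big(\phi(u')+\frac{h(1-h)}2u^2\Big)d\mu^\theta,$$
where $\phi(x):=\log(1+hx)-h\log(1+x)\ge0$. Thus relative entropy never increases.

We have $\phi'(x)=\frac{h(1-h)x}{(1+hx)(1+x)}$. Hence $\phi(x)\ge h\min(x,1/h)/16$ for $x\ge1$ and $h\le\frac12$. A late layer therefore lowers the relative entropy by at least $\frac h{16}\sum_iS^{\theta_i}$, and $\sum_T\kappa_T<\infty$ follows.

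Next, couple $\theta\cdot(x+hv(x))$ with $\theta\cdot x+u_\theta(\theta\cdot x)$ for $x\sim\mu_n$. This gives
$$F_{n+1}\le F_n-2h_n\mu_n(v_n\cdot\bar v_n)+h_n^2\mu_n(|v_n|^2).$$
The conditional mean of $\mu_n(|v_n|^2)$ is $F_n$, so we obtain the descent inequality of [10]:
$$\mathbb E[F_{n+1}\mid\text{past}]\le(1+h_n^2)F_n-2h_n\nu_n^2 .$$
Talagrand's inequality $W_2^2(\cdot,\gamma_1)\le2\,\mathrm{KL}(\cdot\|\gamma_1)$ [15] gives $F_n\le2dS_n$. Some deterministic $t\in[T/2,T-1]$ therefore has $\mathbb EF_t\le C\kappa_T/T$. Since $\sum h_n^2<\infty$, summing the descent inequality from that time proves (a).

The process $F_n\prod_{i\ge n}(1+h_i^2)$ is a nonnegative supermartingale, so
$$\mathbb P\Big(\sup_{t\ge T}F_t>T^{-1/2}\Big)\le CT^{-1/2}.$$
To deduce (b), it suffices to show that $\mathcal W\le CF^c$ when $F\le1$; compare [1]. Take a $1$-Lipschitz function vanishing at zero, cut it off at radius $\varrho\ge1$, and mollify it at scale $1/\varrho$. By (10), this changes its integral against $\sigma$ by $O(1/\varrho)$. Lemma 1(a) with $a=2$ bounds the new integral by $C\varrho^C\sqrt F$. Optimizing $\varrho$ proves the inequality.

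For (c), the process is a martingale with increments $h_n(v_n-\bar v_n)(Y_n)$, up to an incomplete step of size at most $h_n|\bar v_n(Y_n)|$. Its squared oscillation on $U_k$ has expectation at most $C\sum h_n^2\,\mathbb EF_n\le Ck^{-4}$, where the sum is over the layers meeting $U_k$. ∎

#### 3.3.2 Proof of Lemma 4: Truncation

Fix $\theta$ and work on $\mathcal I:=[-R-3,R+3]$. The distribution functions of $\mu^\theta$ and $\gamma_1$ differ by at most $C\min(\sqrt{S^\theta},\sqrt{\mathcal W})$. Hence
$$|u|\le C_R\min(\sqrt{S^\theta},\sqrt{\mathcal W})\le1\quad\text{on }\mathcal I .$$
Also $\mu^\theta=\gamma_1(z+u)(1+u')$, so $\sigma^\theta=\gamma_1(z+u)u'+O(|u|)$.

On $\{u'\le1\}$ both densities are bounded. The integral of $(\sigma^\theta)^2$ over this set is therefore at most a constant times the squared Hellinger distance, which is at most $S^\theta$. On $\{u'\ge1\}$ we use the second term of $S^\theta$. Together,
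$$\int_{\mathcal I}\min(u'^2,|u'|/h)\,dz\le C_RS^\theta. \tag{15}$$

Define $g(z):=\min_{z'\in\mathcal I}(u(z')+|z-z'|)$. Since $u'\ge-1$, the function $g(z)-z$ is the running minimum of $u(z)-z$ on $\mathcal I$. On each component of $O:=\{g<u\}$ we have $g'=1$, and the mean of $u'$ is at least one. Hence
$$\int_O(1+|u'|)\,dz\le C\int_{\mathcal I\cap\{u'\ge1/2\}}u'\,dz\le C_RS^\theta .$$
Outside $O$ we have $g'=u'$ almost everywhere, and $|g|\le\sup_{\mathcal I}|u|$ on $\mathcal I$. This proves (4) and $\|g\|^2_{H^1(\mathcal I)}\le C_RS^\theta$. Lemma 1(b) gives the first part of (6).

For (5), put $f:=|u'-g'|\mathbf 1_{\mathcal I}$ and $\Theta(x):=x\min(1,hx)$. Then $\int f\le C_RS^\theta$, $\int\Theta(f)\le C_RhS^\theta$, and $\mu^\theta\le2+f$ on $\mathcal I$. Moreover,
$$\min(1,h\mathcal A_rf)\,(2+f)\le2h\mathcal A_rf+\Theta(f)+\Theta(\mathcal A_rf).$$
Since $\Theta$ is within a factor of two of a convex function, Jensen's inequality proves (5).

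For (7), apply Lemma 1(a) and split $\sigma^\theta$ into three parts.

- Outside $\mathcal I$, its mass is $O(\sqrt{S^\theta})$ by Pinsker's inequality, and $|f_\theta|\le C\|f\|_{L^1}$.
- On $\mathcal I\cap\{u'\le1/h\}$, its $L^2$-norm is at most $C_R\sqrt{S^\theta}$ by (15).
- The remaining part has mass at most $\min(2,C_RhS^\theta)\le C_R\sqrt{hS^\theta}$. We pair it with $\|f_\theta\|_\infty\le C\|f_\theta\|_{H^{3/4}}$.

The Cauchy–Schwarz inequality in $\theta$ now gives (7).

Finally, let $A:=\|\sigma\|_{H^{-p}(B_{R+2})}$. By (7) and the embedding $H^p\subset C^{1/4}$, we have $A\le C_R\min(\sqrt S,\mathcal W^{1/4})$. By (4),
$$|\gamma(\psi\cdot b)-\mu(\psi\cdot\bar v)|\le C_R\|\psi\|_{H^p}\big(A\|b\|_{H^p(B_{R+2})}+\sqrt{\mathcal W}S\big).$$
The bracket is at most $C_RS$, which proves the second part of (6). Interpolating between the two parts of (6) gives, for some $\vartheta\in(0,1)$ depending only on $d$,
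$$A\|b\|_{H^p(B_{R+2})}\le C_RA\,(\nu+S)^\vartheta S^{(1-\vartheta)/2}\le C_R\mathcal W^{\vartheta/4}(\nu+S).$$
This proves (8). ∎

#### 3.3.3 Proof of Lemma 5: Coarse scales

Put $\hat R:=\sqrt{\eta\log T}$, so that $C_{\hat R}=CT^{C\eta}$. Choose $\eta>0$, independently of $R$, so small that $C_{\hat R}\sqrt{\mathcal W}$ and the factor $C_{\hat R}\mathcal W^c$ in (8) are bounded on $\Omega_T$ by a negative power of $T$. Let $\hat b$ be the field given by Lemma 4 for the radius $\hat R$. By (4), we may replace $b$ by $\hat b$.

Let $\psi\in C_c^\infty(B_{R+1})$ with $\|\psi\|_{H^{2d+4}}\le1$. With $P_t$ the Ornstein–Uhlenbeck semigroup, the function
$$\varphi:=-\int_0^\infty P_t(\operatorname{div}\psi-x\cdot\psi)\,dt$$
solves $\operatorname{div}(\gamma\nabla\varphi)=\operatorname{div}(\gamma\psi)$. Its derivatives of orders $1,\dots,d+2$ are bounded, since $\nabla P_t=e^{-t}P_t\nabla$.

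Take a smooth cutoff $\chi$ between $B_{\hat R}$ and $B_{\hat R+1}$. The function $\gamma\nabla\chi\cdot\nabla\varphi$ has integral zero. It is thus the divergence of a field $V$ supported in the connected annulus $\hat R-1<|x|<\hat R+2$, with a loss of at most $\hat R^C$ in $C^d$-norm. To construct $V$, use a partition of unity into cubes of fixed size, pass the integrals of the pieces along chains of overlapping cubes, and integrate within each cube.

The field $\hat\psi:=\chi\nabla\varphi-V/\gamma$ satisfies
$$\operatorname{div}(\gamma\hat\psi)=\operatorname{div}(\gamma\psi),\qquad\hat\psi=\nabla\varphi\ \text{ on }B_{\hat R-1},\qquad\|\hat\psi\|_{C^d}\le Ce^{C\hat R}.$$
Because $\hat b$ is a gradient, $\gamma(\psi\cdot\hat b)=\gamma(\hat\psi\cdot\hat b)$. Also $\mu(|x|>\hat R-1)\le Ce^{-\hat R^2/4}+\mathcal W$. Applying (8), and then the Cauchy–Schwarz inequality outside $B_{\hat R-1}$, we find on $\Omega_T$ that
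$$\gamma(\psi\cdot\hat b)=\mu(\nabla\varphi\cdot\bar v)+O\big(T^{-c}(\nu+S)\big).$$

It remains to integrate the main term. Taylor's formula gives
$$\mu_{n+1}(\varphi)-\mu_n(\varphi)=h_n\mu_n(\nabla\varphi\cdot v_n)+O\big(h_n^2\mu_n(|v_n|^2)\big).$$
The left side telescopes to $O(T^{-c_0})$ on $\Omega_T$. Replacing $v_n$ by $\bar v_n$ produces a martingale with values in the Hilbert space of linear functionals of $\psi$. Its second moment is at most $C\sum h_n^2\,\mathbb EF_n\le CT^{-3}$. The Taylor remainders and the incomplete steps at the ends of $I$ have expectation $O(T^{-3})$. ∎

#### 3.3.4 Proof of Lemma 6: Monte-Carlo averaging

Write $r=r_j$, and let $\tilde w_n(z):=r^{-1}(w_n(Y_n+rz)-w_n(Y_n))$. This field is $1$-Lipschitz, vanishes at zero, and has conditional mean $a^j_n$. On an admissible interval, as long as $|Z_n|\le1024$,
$$|Z_{n+1}-Z_n-h_n\tilde w_n(Z_n)|\le\xi_n:=Ch_n\sum_i\mathcal A_{1024r}|u'_{\theta_i}-g'_{\theta_i}|(\theta_i\cdot Y_n).$$

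Group the layers of $U_k$ into consecutive groups of duration comparable to $\delta:=k^{-\lambda/3}$. We pass from pointwise to uniform concentration with a net and a Lipschitz bound, as Needell et al. [13] do for random sums of ridge functions. For fixed $z\in B_{1024}$, Azuma's inequality shows that the sum of $h_n(\tilde w_n-a^j_n)(z)$ over a group is sub-Gaussian with variance proxy $C\delta^4$. This sum is $C\delta$-Lipschitz in $z$. A $\delta$-net therefore bounds its expected supremum over $B_{1024}$ by $C\delta^2\sqrt{\log k}$.

Let $\Gamma$ be the sum of these suprema over the $O(1/\delta)$ groups, and put $\mathcal E:=\Gamma+\delta+\sum_n\xi_n$. Freezing $Z$ at the start of each group gives
$$\Big|Z_t-Z_k-\int_k^ta^j(Z)\Big|\le C\mathcal E$$
up to and including the exit time from $B_{1024}$. By Grönwall's inequality, $|Z-\tilde Z|\le C'\mathcal E$ up to that time. Since $|\tilde Z|\le256e<1023$, there is no exit when $C'\mathcal E<1$.

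Set $e_{j,k}:=\min(1,C'\mathcal E)$ on admissible intervals. The bound on its expectation follows from (5), the subadditivity of $\min(1,\cdot)$, and $\lambda>3$. ∎

#### 3.3.5 Proof of Lemma 7: The multiscale estimate

**The cost.** Let $\mu^j,\gamma^j,\sigma^j$ be the measures with densities $\mu(Y+r_jz)$, $\gamma(Y+r_jz)$ and $\sigma(Y+r_jz)$. Define
$$\tau_j:=r_j^{-2s},\qquad\rho_j:=\mu^j(B_4),\qquad\alpha_j:=\|\sigma^j\|_{H^{-p}(B_8)},$$
$$\beta_j:=\|q^j\|_{\mathcal H}+\|r_j^{-1}b^{>j-1}(Y+r_j\,\cdot)\|_{H^p(B_8)}\qquad(j\ge1).$$
Testing against a bump gives $\mu^j(B_6)\le C_0(1+\alpha_j)$. Fix $M:=\max(4C_0,r_0^{-d})$, and set
$$\mathcal C:=\sum_{j=1}^J\Big[\big(\tau_j\beta_j^2+\alpha_j^2/\tau_j\big)\mathbf 1\{\rho_{j-1}\le M\}+\beta_j\mathbf 1\{\rho_{j-1}>M\}\Big],$$
$$\omega(U_k):=\int_{U_k}(J\mathcal C+\nu+S)\,dt+\sum_{j\le J}e_{j,k}+\operatorname{osc}_{U_k}Y .$$

**Proof of (a).** By Lemmas 3 and 6, it suffices to show that $\int_{B_R}\mathcal C\,d\mu\le CS$ at a regular layer, where $\mathcal C$ is viewed as a function of the position $Y$.

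Cut off $b$ and $\sigma$ smoothly between $B_{R+1}$ and $B_{R+2}$. By (6), (7) and $h\le Cr_J^{3/2}$, their Fourier transforms satisfy
$$\int|\hat b|^2\langle\xi\rangle^{2s+2}\,d\xi+\int\frac{|\hat\sigma|^2\,d\xi}{\langle\xi\rangle^{2s}+r_J^{3/2}\langle\xi\rangle^{2p}}\le CS .$$
For each $j$, tile space by cubes $Q$ of diameter $r_j$, and take suprema over $Y\in Q\cap B_R$. Squared Sobolev norms on boundedly overlapping balls of a fixed radius sum to at most a constant times the global squared norm. After rescaling, this gives
$$\sum_Qr_j^d\sup_Q(\alpha_j^2+\alpha_{j-1}^2)\le C\int|\hat\sigma|^2\langle r_j\xi\rangle^{-2p}\,d\xi,$$
$$\sum_Qr_j^d\sup_Q\beta_j^2\le Cr_j^{-2}\int|\hat b|^2\min(|r_j\xi|^{2N},|r_j\xi|^{2p})\,d\xi .$$
Since $s<p<s+1<N$, summing the geometric series in $j$ yields
$$\sum_{j=1}^J\sum_Qr_j^d\Big(\tau_j\sup_Q\beta_j^2+\tau_j^{-1}\sup_Q(\alpha_j^2+\alpha_{j-1}^2)\Big)\le CS. \tag{16}$$
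If $Q$ contains a point with $\rho_{j-1}\le M$, then $\mu(Q)\le Cr_j^d$. If it contains a point with $\rho_{j-1}>M$, then $\mu(Q)\le Cr_j^d\sup_Q\alpha_{j-1}$. Both parts of $\mathcal C$ are therefore controlled by (16).

**Proof of (b): The induction.** Write $Q_j:=\|q^j\|_{*,I}$ and
$$A_j^2:=\int_I(\tau_j\beta_j^2+\alpha_j^2/\tau_j)\mathbf 1\{\rho_{j-1}\le M\},\qquad E_j:=\int_I\beta_j\mathbf 1\{\rho_{j-1}>M\}+\sum_{U_k\subset I}e_{j,k}.$$
The factor $J$ in the cost ensures that $\sum_jA_j\le\varepsilon$. We also have $\sum_jE_j\le\varepsilon^2$. By (6), $Q_0\le C\varepsilon^2$, and $\rho_0\le M$ always holds.

If $\tau_j>|I|/2$, then $Q_j\le\int_I\beta_j\le2A_j+E_j$. For the other indices we argue by induction. Assume that $\rho_i\le M$ on $I$ for all $i<j$, and that $\sum_{i<j}Q_i\le C_1\varepsilon$. We shall prove that $\rho_j\le M$ on $I$ and
$$Q_j\le C(A_j+E_j+r_j\varepsilon)+CC_1\varepsilon\sum_{i<j}2^{i-j}Q_i, \tag{17}$$
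where $C$ is independent of $C_1\geq1$, provided that $\varepsilon$ is small in terms of $C_1$. Summing (17) gives $\sum_{i\le j}Q_i\le C\varepsilon+CC_1^2\varepsilon^2$. The induction thus closes if we choose $C_1$ large and then $\varepsilon_0$ small.

We now omit the index $j$ from $r,\tau,\alpha,\beta$ and $a$. Cut $I$ into pieces of length between $\tau$ and $2\tau$. In each piece choose a time $t(l)$ at which $\alpha^2$ is at most its average. Put $I_l:=[t(l),t(l+1)]$ and
$$y_l:=\operatorname{osc}_{I_l}Y,\qquad\delta_l:=y_l+\sum_{i<j}\|q^i\|_{*,I_l},\qquad\tilde\delta_l:=\sum_{i<j}2^{i-j}\|q^i\|_{*,I_l},\qquad \bar\beta_l:=\int_{I_l}\beta .$$
Let $e_l$ be the sum of $e_{j,k}$ over the unit intervals of $I$ that meet $I_l$. Lemma 2(a) and the Cauchy–Schwarz inequality give
$$\begin{gathered}\sum_l\big(\alpha(t(l))^2+\bar\beta_l^2\big)\le CA_j^2,\qquad\sum_ly_l\le C\varepsilon^2,\qquad\sum_le_l\le CE_j,\\ \|\delta\|_{\ell^2}\le CC_1\varepsilon,\qquad\|\tilde\delta\|_{\ell^2}\le C\sum_{i<j}2^{i-j}Q_i .\end{gathered} \tag{18}$$

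**Transported test functions.** Split $a=a^-+a^+$, where
$$a^-(z):=\sum_{i<j}2^{j-i}\big(q^i(2^{i-j}z)-q^i(0)\big).$$
The field $a^+$ is $C$-Lipschitz, vanishes at zero, and satisfies $\|a^+\|_{H^p(B_8)}\le C\beta$.

Let $\Xi_t$ be the flow of $a^-$ started at $t(l)$. For each $z\in B_7$, apply Lemma 2(c) to the vector of derivatives of $\Xi_t(z)$ of orders $0,\dots,d+2$. On $I_l$ this gives
$$\|\Xi_t-\mathrm{id}\|_{C^{d+2}(B_7)}\le C\delta_l,\qquad\|\Xi(z)-z\|_V\le C\delta_l,\qquad\Xi_t(z)-z=\int_{t(l)}^ta^-(z)+O(\delta_l^2). \tag{19}$$

Let $\varphi$ be supported in $B_6$ with $\|\varphi\|_{C^{d+2}}\le C$, and put $\varphi_t:=\varphi\circ\Xi_t^{-1}$. Along a path $\tilde Z$ of Lemma 6, the derivative of $\varphi_t(\tilde Z_t)$ is $(\nabla\varphi_t\cdot a^+)(\tilde Z_t)$. Replacing $\tilde Z$ by $Z$ in the integrated identity costs $Ce_{j,k}$ on $U_k$.

By (3), only trajectories with $|Z_k|\le256$ can meet the support of $\varphi_t$ during $U_k$. Their $\mu^j$-mass is bounded, by the induction hypothesis at scale $j-6$, or trivially if $j<6$. Integrating over all trajectories gives
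$$\mu^j_t(\varphi_t)-\mu^j_{t(l)}(\varphi)=\int_{t(l)}^t\mu^j_{t'}(\nabla\varphi_{t'}\cdot a_{t'}^+)\,dt'+O(e_l). \tag{20}$$

First take $0\le\varphi\le1$ with $\varphi=1$ on $B_5$. Since $\alpha(t(l))\le1$, we obtain $\rho_j\le M/2+C(\bar\beta_l+e_l)\le M$ on $I_l$. The same argument covers the two end segments of $I$, with time reversed on the first. This proves the density assertion.

Next, write $\gamma_l,\sigma_l$ for $\gamma^j,\sigma^j$ at time $t(l)$, and suppose that $\gamma_l(\varphi)=0$. Take $t=t(l+1)$ in (20), and abbreviate $\Xi=\Xi_t$. Substituting $\mu^j=\gamma^j+\sigma^j$ and using (19), the right side becomes
$$\int_{I_l}\gamma_l(\nabla\varphi\cdot a^+)+O\Big(\delta_l\bar\beta_l+\int_{I_l}\alpha\beta+e_l\Big).$$
The left side becomes
$$(\sigma_{l+1}-\sigma_l)(\varphi)+O\big(\delta_l\,\alpha(t(l+1))\big)+\gamma_l(\varphi e^H),\qquad H:=\log\det\nabla\Xi+\log\frac{\gamma_{l+1}\circ\Xi}{\gamma_l}.$$

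We expand $H$. We have $\operatorname{div}a^-(z)=\sum_{i<j}(\operatorname{div}q^i)(2^{i-j}z)$. Liouville's formula, (19) and Lemma 2(b) therefore give
$$\log\det\nabla\Xi(z)=\int_{I_l}\operatorname{div}a^-(z)+O(\delta_l\tilde\delta_l).$$
The integral on the right is $O(\delta_l)$, but its oscillation in $z$ is only $O(\tilde\delta_l)$. Moreover, $\log(\gamma_{l+1}/\gamma_l)$ equals a constant of size $O(y_l)$ up to an error $O(ry_l)$. The first two derivatives of $\log\gamma_l$ are $O(r)$. Hence
$$H=\text{constant}+\gamma_l^{-1}\operatorname{div}\Big(\gamma_l\int_{I_l}a^-\Big)+O(\delta_l\tilde\delta_l+r\delta_l^2+ry_l).$$
Also $H=O(\delta_l)$, with oscillation $O(\tilde\delta_l+r\delta_l)$. So $e^H$ has the same expansion, with a different constant. That constant integrates to zero against $\gamma_l\varphi$.

Integrating by parts and combining the two sides of (20), we arrive at
$$\int_{I_l}\gamma_l(\nabla\varphi\cdot a)\,dt=(\sigma_{l+1}-\sigma_l)(\varphi)+O(\mathcal R_l), \tag{21}$$
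$$\mathcal R_l:=\delta_l\big(\alpha(t(l+1))+\bar\beta_l+\tilde\delta_l+r\delta_l\big)+ry_l+\int_{I_l}\alpha\beta+e_l .$$
By (18) and $\int_I\alpha\beta\le A_j^2$, the sum $\sum_l\mathcal R_l$ is bounded by the right side of (17).

**Recovering the field from its divergence.** Here we use that $a$ is a gradient. Since $K$ is radial, the Paley–Wiener theorem gives $K-K_2=\Delta^N\phi$ for some $\phi\in C_c^\infty(B_1)$. As $q^j=(K-K_2)*a$, every $X\in\mathcal H$ with $|X|\le1$ satisfies
$$\langle X,q^j\rangle=\int\psi\cdot a\,dz,\qquad\psi=\Delta^N\psi_0 .$$
Here $\psi_0\in C_c^\infty(B_5)$ depends linearly on $X$, and each of its derivatives is uniformly bounded.

Put $y:=Y_{t(l)}$ and $\mathcal Kf:=\operatorname{div}((y+rz)f)$. Then $\operatorname{div}(\gamma_l\nabla(f/\gamma_l))=(\Delta+r\mathcal K)f$. The operator $\mathcal K$ preserves each space $\Delta^iC_c^\infty(B_5)$, and $\Delta^{-1}$ lowers $i$ by one. We may therefore define
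$$f:=\sum_{i=0}^{N-2}(-r\Delta^{-1}\mathcal K)^i\Delta^{-1}\operatorname{div}\psi,\qquad\varphi:=f/\gamma_l .$$
Then $\gamma_l(\varphi)=\int f=0$. The series telescopes to
$$(\Delta+r\mathcal K)f=\operatorname{div}\psi+r^{N-1}\Delta f_1,$$
where $f_1\in C_c^\infty(B_5)$ has bounded derivatives. Thus $\gamma_l\nabla\varphi-\psi-r^{N-1}\nabla f_1$ is divergence-free, and so is orthogonal to $a$. By (6) and rescaling, $|\int\nabla f_1\cdot a|\le Cr^{-d-2}(\nu+S)$. Since $N=d+4$,
$$\langle X,q^j\rangle=\gamma_l(\nabla\varphi\cdot a)+O\big(r(\nu+S)\big). \tag{22}$$
The map $(X,y)\mapsto\varphi\in C^{d+2}$ is bounded and Lipschitz for $|X|\le1$ and $|y|\le R$.

**Summation.** Let $X:I\to\mathcal H$ satisfy $\|X\|_V\le1$. In $\int_I\langle X,q^j\rangle$, discard the two end segments and replace $X$ by $X_{t(l)}$ on $I_l$. By (18) and the Cauchy–Schwarz inequality, this costs at most $CA_j$.

Let $\varphi_l$ be the test function constructed from $(X_{t(l)},Y_{t(l)})$. By (21) and (22), the remaining expression equals $\sum_l(\sigma_{l+1}-\sigma_l)(\varphi_l)$, up to an error bounded by the right side of (17). Summation by parts gives
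$$\Big|\sum_l(\sigma_{l+1}-\sigma_l)(\varphi_l)\Big|\le C\max_l\alpha(t(l))+C\sum_l\alpha(t(l+1))\big(|X_{t(l+1)}-X_{t(l)}|+y_l\big)\le CA_j .$$
This proves (17) and the lemma. ∎

## 4 Discussion

We have shown that slice matching to a Gaussian target defines an exact normalizing flow at infinite depth. The network converges, its limit sends the data distribution to the Gaussian, and the data can be recovered from the limiting code. The only assumption on the input is finite relative entropy.

Several questions remain. Our step sizes form a proper subclass of the Robbins–Monro sequences used in [10, 16]. The threshold $\lambda>3$ comes from Lemma 6, which averages the random layers uniformly over all neighbouring trajectories. Constant steps present an additional difficulty, since the descent inequality no longer gives the decay of $\nu$ used to control the tails in Lemma 5. We have also not treated the continuous-time flow, or marginals estimated from a finite sample.

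Finally, invertibility of $\Phi_\infty$ does not by itself imply convergence of the densities. Whether $\mathrm{KL}(\mu_n\|\gamma)\to0$ for general input, a question raised for Gaussianization in [7], remains open.
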